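# Lagrangian-based methods in convex optimization: what adaptive penalties can and cannot achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a well-chosen penalty, Lagrangian-based methods reach objective error $O(D\rho/k)$ and infeasibility $O(D/k)$, where $D$ bounds the distance to a solution and $\rho$ bounds a multiplier. The right penalty is $\rho/D$, which is rarely known. We determine, up to constant factors, all guarantees that are possible without knowing it. They are indexed by monotone curves in the $(D,\rho)$-plane. Each curve is realized by a prediction-correction method with non-ergodic output and no logarithmic loss in the rate. Conversely, every randomized block method is dominated by one of these. As applications, we show that one unknown among $D,\rho$ costs only a constant factor, that with both unknown no adaptive rule has a better worst-case ratio than a fixed penalty, and that the two known $O(1/k^2)$ rates cannot be combined in one method.

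## 1. Introduction

We consider the separable convex program
$$\min\Big\{f(x)=\sum_{i=1}^m f_i(x_i):\ Ax:=\sum_{i=1}^m A_ix_i=b\Big\},\tag{P}$$
with $m\ge2$ closed proper convex functions $f_i$, matrices $A_i\in\mathbb R^{l\times n_i}$ and optimal value $f^*$. The alternating direction method of multipliers (ADMM) [10] and its variants solve (P) through subproblems that involve one block at a time.

He and Yuan [12] proved an ergodic $O(1/k)$ rate for ADMM. Non-ergodic rates of the same order were obtained in [13, 20, 22]. Zhang, Xia and Li [27] developed prediction-correction frameworks that give this rate for any number of blocks, as well as $O(1/k^2)$ rates under strong convexity or smoothness. They also noticed that some of their algorithms are quadratic penalty methods [27, Theorems 5.2 and 5.5]. This is true even of their Algorithm 2, which does update the multiplier: only $\hat\lambda^k$ enters its subproblems, and substituting the updates gives $\hat\lambda^{k+1}=\hat\lambda^k$.

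Up to constants and initialization terms, such methods with parameter $\beta$ guarantee
$$f(x^k)-f^*\lesssim \frac{\beta D^2}{k},\qquad \|Ax^k-b\|\lesssim\frac{D+\rho/\beta}{k}.\tag{1.1}$$
Since $f^*-f(x)\le\rho\|Ax-b\|$, the choice $\beta=\rho/D$ gives
$$|f(x^k)-f^*|\lesssim \frac{D\rho}{k},\qquad \|Ax^k-b\|\lesssim \frac Dk.\tag{1.2}$$
A poor $\beta$ loses an arbitrarily large factor. One may hope that a method which adapts its penalty, or makes real use of its multipliers, recovers (1.2). This paper asks whether anything can improve on penalty methods in this way.

Many adaptive rules have been proposed, including residual balancing [11], spectral rules [26] and primal-weight updates [1]. The recent comparison with a fixed penalty in [16] is conditional on a tracking term. Parameter-free methods with the optimal order in the accuracy are given in [21], and a search over the multiplier norm is used in [14]. Level-set methods [2] avoid the multiplier at the cost of a logarithmic factor. The lower bounds in [3, 17, 24] settle the order in $k$ when $D$ and $\rho$ are known. Limits to adaptivity are known in online and stochastic optimization [7, 8], where they come from rare large gradients. In our setting the subproblems are solved exactly and there is no noise.

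**Contributions.** For every nondecreasing curve $\rho=\varphi(D)$ we construct a method with
$$f(x^k)-f^*\lesssim\frac{D\varphi(D)}k,\qquad \|Ax^k-b\|\lesssim\frac{D+\varphi^{-1}(\rho)}k,\tag{1.3}$$
up to constant factors, also in the arguments (Theorem 3.3). Covering a range $\Lambda$ of scales adds only $O((\log\log\Lambda)^2)$ iterations. We then prove that every block method is dominated by one of these (Theorem 4.2). Thus (1.3) lists all possible guarantees, and (1.1) is the case of a straight line. In particular:

- If one of $D,\rho$ is known, then (1.2) is attainable.
- If only $\rho/D\in[\beta_-,\beta_+]$ is known, the best possible loss against (1.2) is $\Theta(\sqrt{\beta_+/\beta_-})$. A fixed penalty already achieves it.
- No method attains the better of the $O(1/k^2)$ bounds for a strongly convex block and for a smooth block.

Our algorithm borrows separating half-spaces from projective splitting [9], weights from binary search with lies [19], and averaging over scales from MetaGrad [23]. Selecting a step size by bisection, at a multiplicative $\log\log$ cost, is an idea of Carmon and Hinder [6]. Our hard problems use the chains of [3] and the random rotations and dead zones of [24].

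**Outline.** Section 2 fixes the model and analyzes a penalty method. Section 3 gives the framework that selects the penalty. Section 4 proves the converse. Section 5 contains the applications.

**Notation.** We write $[t]_+=\max\{t,0\}$. The indicator of a closed convex set $C$ is $\iota_C$, and the projection onto it is $\Pi_C$. We put $\operatorname{prox}_{g/B}(z)=\arg\min_y\{g(y)+\frac B2\|y-z\|^2\}$.

## 2. Preparations

### 2.1. Problem classes and block methods

A problem comes with a starting allocation $w_1,\dots,w_m\in\mathbb R^l$ such that $\sum_iw_i=b$. On $Y=(\mathbb R^l)^m$ we use the inner product $\langle y,y'\rangle=m\sum_iy_i^Ty_i'$. Let
$$y(x)=(A_ix_i-w_i)_{i=1}^m,\qquad W=\Big\{y:\sum_iy_i=0\Big\},\qquad P=\Pi_W,\qquad Q=I-P.$$
Then $\|Qy(x)\|=\|Ax-b\|$.

The class $\mathcal P(D,\rho)$ consists of the problems (P), in any dimensions, with two properties:

- The Lagrangian $f(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$ with $\|y(x^*)\|\le D$ and $\|\lambda^*\|\le\rho$.
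- For all $B>0$ and $z\in Y$, the function $f(x)+\frac B2\|y(x)-z\|^2$ has a minimizer.

Finding such a minimizer amounts to $m$ independent ADMM subproblems. We call this a *sweep*.

Let $g$ be the closure of $y\mapsto\inf\{f(x):y(x)=y\}$. It is closed, proper and convex. With $y^*=y(x^*)\in W$,
$$g(y^*)=f^*,\qquad g(y)\ge f^*-\rho\|Qy\|\quad\text{for all }y.\tag{2.1}$$
Taking the closure does not change the infimum in a sweep. Hence a sweep returns $x$ with $y(x)=\operatorname{prox}_{g/B}(z)$ and $f(x)=g(y(x))$.

A *block method* knows $A$, $b$ and $w$, and may use randomness and unlimited computation. It learns about $f$ only through *calls* of two kinds:

- It chooses $i$ and a finite convex function $h$, and receives a minimizer of $f_i+h$, if one exists, with the value of $f_i$ there.
- If $f_i$ is differentiable, it receives the value and gradient of $f_i$ at a chosen point.

After $k$ calls it outputs any point $x$. This covers matrix penalties, linearization, correction steps, line searches, restarts and parallel runs with different parameters.

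For a given method with $k$ calls, let $\mathcal E^+(D,\rho)$, $\mathcal E^-(D,\rho)$, $\mathcal E(D,\rho)$ and $\mathcal R(D,\rho)$ be the worst-case expectations of
$$[f(x)-f^*]_+,\qquad [f^*-f(x)]_+,\qquad |f(x)-f^*|,\qquad \|Ax-b\|,$$
respectively. The worst case is over $\mathcal P(D,\rho)$ and over the choice of minimizers. All four are nondecreasing in both arguments, and
$$\mathcal E^-(D,\rho)\le\rho\,\mathcal R(D,\rho).\tag{2.2}$$

### 2.2. A penalty method with non-ergodic output

Fix an integer $K\ge1$. Put $H=P+K^2Q$, $\|y\|_H^2=\langle y,Hy\rangle$, and
$$\Phi_\beta(y)=g(y)+\frac{\beta}{2K}\|y\|_H^2,\qquad y_\beta=\arg\min\Phi_\beta,\qquad N_\beta=\|y_\beta\|_H.$$
The optimality condition is
$$-\frac\beta K Hy_\beta\in\partial g(y_\beta).\tag{2.3}$$

**Algorithm 1** (Penalty method). Set $y^0=\hat y^0=0$ and $\tau_0=1$. For $n=0,\dots,4K-1$ compute
$$\begin{cases}y^{n+1}=\operatorname{prox}_{g/(\beta K)}\big((1-K^{-2})P\hat y^n\big),\\ \tau_{n+1}=\big(1+\sqrt{1+4\tau_n^2}\big)/2,\\ \hat y^{n+1}=y^{n+1}+\frac{\tau_n-1}{\tau_{n+1}}(y^{n+1}-y^n).\end{cases}$$
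Output the point $x$ returned by the last sweep.

**Lemma 2.1.** *For a problem in $\mathcal P(D,\rho)$ and every $\beta>0$,*
$$N_\beta/2\le N_{2\beta}\le N_\beta,\qquad N_\beta\le D+\rho/\beta.\tag{2.4}$$
*The output of Algorithm 1 satisfies*
$$f(x)-f^*\le\frac{\beta N_\beta}{K}\Big(D-\frac{N_\beta}2\Big),\qquad \|Ax-b\|\le\frac{3N_\beta}{2K}.\tag{2.5}$$

*Proof.* Write $N=N_\beta$ and $N'=N_{2\beta}$. Monotonicity of $\partial g$, (2.3) and the Cauchy–Schwarz inequality give $N^2+2N'^2\le3NN'$. This says $(N-N')(N-2N')\le0$, which is the first claim.

By (2.1), (2.3) and $y^*\in W$,
$$f^*-\frac{\rho N}K\le g(y_\beta)\le f^*+\frac\beta K(ND-N^2).\tag{2.6}$$
Hence $N\le D+\rho/\beta$.

Algorithm 1 is FISTA [5] applied to $\Phi_\beta$, whose quadratic part has a $\beta K$-Lipschitz gradient. By [4, Theorem 10.34], the gap after $n$ steps is at most $2\beta K\|y_\beta\|^2/(n+1)^2$. So $y=y^{4K}$ satisfies
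$$\frac{\beta}{2K}\|y-y_\beta\|_H^2\le\Phi_\beta(y)-\Phi_\beta(y_\beta)\le\frac{\beta N^2}{8K}.$$
Thus $N/2\le\|y\|_H\le3N/2$. The upper estimate bounds $\|Qy\|\le\|y\|_H/K$. The lower estimate gives
$$g(y)=\Phi_\beta(y)-\frac\beta{2K}\|y\|_H^2\le\Phi_\beta(y_\beta)=g(y_\beta)+\frac{\beta N^2}{2K},$$
and (2.6) completes the proof. ∎

## 3. Prediction-correction framework for selecting the penalty

A *staircase* is a sequence $(X_j,U_j)$, $j=0,\dots,J$, of pairs of positive numbers, each obtained from the previous pair by doubling exactly one coordinate. Define
$$\varphi(t)=\max\big(\{U_0\}\cup\{U_j:X_j\le t\}\big),\qquad \chi(t)=\max\big(\{X_0\}\cup\{X_j:U_j\le t\}\big).$$
The function $\chi$ plays the role of $\varphi^{-1}$. Put $\beta_j=U_j/X_j$ and $\nu_j=N_{\beta_j}/X_j$. For either kind of step, (2.4) gives
$$\nu_j/2\le\nu_{j+1}\le\nu_j.\tag{3.1}$$

We look for an index with $\nu_j$ of order one. This is where the path $\beta\mapsto(N_\beta,\beta N_\beta)$ meets the staircase. Estimating one $\nu_j$ by Algorithm 1 takes $4K$ sweeps, so bisection would cost $O(K\log J)$. To avoid this product, we make each sweep give information about all indices.

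### 3.1. What one sweep reveals

Take an index $i$ and $c\in Y$ with $\|c\|\le\frac12$. One sweep computes
$$d=\frac1{X_i}\operatorname{prox}_{g/\beta_i}\big(X_i(Pc-Qc)\big)-Pc.\tag{3.2}$$
Put
$$G=\sqrt{\|d\|^2+1/K},\qquad \eta=\frac{1+2\|d\|}{8K},\qquad a_j=\frac{\min\{X_i,X_j\}}{\max\{X_i,X_j\}},\qquad u_j=\frac{\min\{U_i,U_j\}}{\max\{U_i,U_j\}}.$$
On $\mathcal B=\{p\in Y:\|p\|\le\frac14\}$ and $\mathcal B'=\mathcal B\times[0,\frac1{16}]$ define the affine functions
$$\begin{aligned}\mu_j(p)&=\frac1G\Big(\|d\|^2-\eta-\langle d,\ a_jPp+u_jQp-c\rangle\Big),&& j\le i,\\ \mu_j'(q,\theta)&=\frac1G\Big(\frac1K-\eta-\langle d,\ u_jPq+a_jQq-a_ju_j\theta c\rangle\Big),&& j\ge i.\end{aligned}\tag{3.3}$$
Their gradients have squared norm at most $5/4$.

Let $\xi_j=(P+KQ)y_{\beta_j}/X_j$. This vector has norm $\nu_j$ and does not depend on $i$ or $c$.

**Lemma 3.1.** *(i) If $j\le i$ and $\nu_j\le\frac14$, then $\xi_j\in\mathcal B$ and $\mu_j(\xi_j)\le0$.*

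*(ii) If $j\ge i$ and $\nu_j\ge4$, then $(\xi_j,1)/\nu_j^2\in\mathcal B'$ and $\mu_j'\big((\xi_j,1)/\nu_j^2\big)\le0$.*

*Proof.* The memberships are immediate. Write $a=X_j/X_i$, $u=U_j/U_i$, and
$$z=aP\xi_j+uQ\xi_j,\qquad e=(uP\xi_j+aQ\xi_j)/K.$$
By (3.2) and (2.3), the graph of $\partial g$ contains the pairs
$$\big(X_i(Pc+d),\,-U_i(Qc+d)\big)\quad\text{and}\quad\big(X_i(Pz+Qe),\,-U_i(Qz+Pe)\big).$$
Monotonicity gives
$$0\le\langle Q(z-c)+Pe-d,\ d-P(z-c)-Qe\rangle=\langle d-e,\ z-c-d\rangle.$$
Since $\langle e,z\rangle=au\nu_j^2/K$ and $\|e\|\le\max\{a,u\}\nu_j/K$, we obtain
$$\langle d,z-c\rangle\ge\|d\|^2+\frac{au\nu_j^2}K-\frac{\max\{a,u\}\nu_j}{K}\Big(\frac12+\|d\|\Big).\tag{3.4}$$
In case (i), $a=a_j\le1$ and $u=u_j\le1$. The right side of (3.4) is then at least $\|d\|^2-\eta$.

In case (ii), $a=1/a_j\ge1$ and $u=1/u_j\ge1$. Divide (3.4) by $au\nu_j^2$. The left side becomes the inner product in $\mu'_j$, and the right side is at least $1/K-\eta$. ∎

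### 3.2. The framework

For each $j=0,\dots,J$ we keep guesses $p_j\in\mathcal B$ and $p_j'=(q_j,\theta_j)\in\mathcal B'$ for the two points of Lemma 3.1. We also keep scores $s_j,s_j'$, which record how badly the guesses have failed. All start at zero. With the convention $s_{J+1}=s'_{-1}=0$, define the weights
$$\omega_h=\exp\big(-\sqrt K\,(s_h+s'_{h-1})\big),\qquad h=0,\dots,J+1.$$

> **[Prediction step.]** Choose $i\in\{0,\dots,J\}$ to maximize $\Omega\Omega'$, where $\Omega=\sum_{j=0}^i\omega_j$ and $\Omega'=\sum_{j=i}^J\omega_{j+1}$. Let $\mathsf M$ be the average over $j\le i$ with weights $\omega_j/\Omega$. Let $\mathsf M'$ be the average over $j\ge i$ with weights $\omega_{j+1}/\Omega'$. Compute $d$ from (3.2) with
> $$c=\frac{\mathsf M[a_jPp_j+u_jQp_j]+\mathsf M'[u_jPq_j+a_jQq_j]}{1+\mathsf M'[a_ju_j\theta_j]}.\tag{PS}$$
>
> **[Correction step.]** Put $r_j=[\mu_j(p_j)]_+$ and $r'_j=[\mu_j'(p_j')]_+$, and update
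> $$\begin{aligned}p_j&\leftarrow\Pi_{\mathcal B}\big(p_j-\tfrac12r_j\nabla\mu_j\big),& s_j&\leftarrow s_j+r_j^2,&&j\le i,\\ p_j'&\leftarrow\Pi_{\mathcal B'}\big(p_j'-\tfrac12r_j'\nabla\mu_j'\big),& s_j'&\leftarrow s_j'+r_j'^2,&&j\ge i.\end{aligned}\tag{CS}$$

Note that $\|c\|\le\frac12$. One iteration uses one sweep and $O(J+1)$ vector operations.

**Algorithm 2** (Adaptive penalty method). Run
$$T=\big\lceil128K+256\sqrt K\ln(J+2)\big\rceil$$
iterations of (PS)–(CS). Let $\hat\jmath$ be the largest index with $s_j>\frac14$, or $0$ if there is none. Run Algorithm 1 with $\beta=\beta_{\hat\jmath}$.

**Lemma 3.2.** *If $\nu_J\le2$, then $\nu_{\hat\jmath}\le8$. Moreover, $\hat\jmath=0$ or $\nu_{\hat\jmath}>\frac14$.*

*Proof.* *Step 1: large scores are conclusive.* Let $\mu$ be one of the functions (3.3), let $p$ be the corresponding guess, and put $r=[\mu(p)]_+$. If $p^*$ lies in the domain and $\mu(p^*)\le0$, the corrected guess $p^+$ satisfies
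$$\|p^+-p^*\|^2\le\|p-p^*\|^2-r\big(\mu(p)-\mu(p^*)\big)+\tfrac14r^2\|\nabla\mu\|^2\le\|p-p^*\|^2-\tfrac12r^2.$$
The points in Lemma 3.1 are the same in all iterations and have squared norm at most $\frac1{16}+\frac1{256}<\frac18$. Summing over the iterations yields
$$s_j>\tfrac14\ \Longrightarrow\ \nu_j>\tfrac14,\qquad\qquad s'_j>\tfrac14\ \Longrightarrow\ \nu_j<4.\tag{3.5}$$

*Step 2: one group loses weight.* By (PS), the inner products in (3.3) cancel when the two averages are added. Also,
$$2\eta\le\frac1{4K}+\frac{\|d\|^2}4+\frac1{4K^2}\le\frac{G^2}2.$$
Therefore
$$\mathsf M[\mu_j(p_j)]+\mathsf M'[\mu_j'(p_j')]=\frac{G^2-2\eta}G\ge\frac G2\ge\frac1{2\sqrt K}.$$
One of the two averages is thus at least $1/(4\sqrt K)$. The values in that group differ from each other by at most $\frac12+\frac1{32}<1$. Subtracting a nonnegative constant from them gives numbers $t_j\le\frac54$ with average exactly $1/(4\sqrt K)$.

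For every $t\le\frac54$,
$$1-e^{-\sqrt K[t]_+^2}\ge\tfrac12\min\{1,\sqrt K[t]_+^2\}\ge\frac t4-\frac1{32\sqrt K}.$$
The second inequality follows by completing the square. Averaging over the group shows that (CS) multiplies $\Omega$ or $\Omega'$ by at most $1-1/(32\sqrt K)$.

*Step 3: a potential decreases.* Let $Z=\sum_{h<h'}\omega_h\omega_{h'}$. We claim that $\Omega\Omega'\ge Z/4$.

To see this, normalize the total weight to one and take a weighted median. Let $S\le\frac12$ be the larger of the weights strictly to its left and strictly to its right. Every pair contains an index other than the median, so $Z\le2S$. Cutting off the heavier side gives the product $S(1-S)\ge S/2\ge Z/4$.

The product $\Omega\Omega'$ is the part of $Z$ contributed by the pairs $h\le i<h'$, and no weight ever increases. By Step 2, each iteration multiplies $Z$ by at most $1-1/(128\sqrt K)$. Initially $Z<(J+2)^2$, so at the end $Z<e^{-\sqrt K}$.

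An index $h$ with $s_h\le\frac14$ and $s'_{h-1}\le\frac14$ has $\omega_h\ge e^{-\sqrt K/2}$. Hence at most one such index remains.

*Step 4: the selected index.* The second assertion follows from (3.5). For the first, let $j$ be the largest index with $s_j>\frac14$, or $j=-1$ if there is none.

If $j=J$, then $\nu_{\hat\jmath}\le2$. Otherwise $s_{j+1}\le\frac14$ and $s_{j+2}\le\frac14$, so Step 3 gives $s'_j>\frac14$ or $s'_{j+1}>\frac14$. By (3.5) and (3.1), $\nu_{j+1}<4$, and hence $\nu_{\hat\jmath}<8$. ∎

**Theorem 3.3.** *Algorithm 2 uses at most $132K+256\sqrt K\ln(J+2)+1$ sweeps. For all $D\le X_J$ and $\rho\le U_J$, and for every problem in $\mathcal P(D,\rho)$, its output satisfies*
$$f(x)-f^*\le\frac{8D\,\varphi(8D)}K,\qquad\|Ax-b\|\le\frac{\max\{3D,\ 12\chi(8\rho)\}}K.\tag{3.6}$$

*Proof.* By (2.4), $\nu_J\le D/X_J+\rho/U_J\le2$, so Lemma 3.2 applies. Write $X,U,\beta$ for the quantities at index $\hat\jmath$, and $N=N_\beta$. Then $N\le8X$ and $\beta N\le8U$. Unless $\hat\jmath=0$, we also have $X<4N$ and $U<4\beta N$.

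Suppose $N\le2D$. Then $\hat\jmath=0$ or $X\le8D$, so $U\le\varphi(8D)$. By (2.5), $f(x)-f^*\le8UD/K$ and $\|Ax-b\|\le3D/K$.

Suppose $N>2D$. Then $f(x)\le f^*$ by (2.5), and $\beta N\le2\rho$ by (2.4). Hence $\hat\jmath=0$ or $U\le8\rho$, so $X\le\chi(8\rho)$. By (2.5), $\|Ax-b\|\le12X/K$. ∎

*Remark 1.* Let $\psi$ be an increasing convex function whose subdifferential contains the staircase. The point $y_\beta$ minimizes $g(y)+\psi(\|y\|_H)/K$ whenever $\beta N_\beta\in\partial\psi(N_\beta)$. Algorithm 2 enforces this relation up to constant factors, so it can be viewed as a penalty method with penalty function $\psi$.

*Remark 2.* The analysis uses only a closed convex $g$ and a subspace $W$. It therefore also covers $\min\{f(x):Ax=b\}$ with $\|A\|\le1$, when only $\operatorname{prox}_f$ and products with $A$ and $A^T$ are available. Following [15], put $S=(I-AA^T)^{1/2}$ and minimize $f(x)+\iota_{\{0\}}(x')$ subject to $Ax+Sx'=b$. Then $Q=(A\ \ S)^T(A\ \ S)$. If $x'$ is stored in the form $Sv$, only $S^2=I-AA^T$ is ever applied.

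## 4. Completeness of the penalty methods

For $0\le\sigma<L\le\infty$, a subscript $\sigma,L$ restricts the worst case to problems in which $A_1=-A_2=I$ and $f_2$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. The value $L=\infty$ imposes no smoothness. Put
$$\vartheta=\sqrt{2m},\qquad c_m=\frac1{32\vartheta}.$$

The lower bound comes from a long chain pulled at one end. If the far end is free, the chain moves and carries no tension, so $D$ is large and $\rho$ is small. If the far end is pinned, the roles are reversed. A method that has seen only the first links cannot tell which is the case.

**Lemma 4.1.** *Consider any block method with $k\ge1$ calls.*

*(i) If $X,U,\epsilon>0$ and $8\sigma k\le\vartheta U/X\le L/(64k)$, then*
$$\mathcal E^+_{\sigma,L}\Big(X,\frac{4\sigma kX}{\vartheta}\Big)+\mathcal E^-_{\sigma,L}\Big(\epsilon+\frac{8\vartheta kU}L,\ U\Big)\ge\frac{2c_mXU}k.\tag{4.1}$$
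*In particular, for all $X,U,\epsilon>0$,*
$$\mathcal E^+(X,0)+\mathcal E^-(\epsilon,U)\ge\frac{2c_mXU}k.\tag{4.2}$$

*(ii) If $\mathcal E^+(X,0)<\infty$, then $\mathcal R(X,0)\ge c_mX/k$.*

*Proof.* *Step 1: two problems.* Put
$$M=4k,\qquad\alpha=\frac X{\vartheta\sqrt M},\qquad\gamma=\frac U{\sqrt M}.$$
Then $\gamma\alpha=8c_mXU/k$ and $2\sigma M\le\gamma/\alpha\le L/(16M)$. In particular $L-\sigma\ge L/2$. Choose $\delta>0$ with $M\delta\le\alpha/8$ and $\vartheta M^{3/2}\delta\le\epsilon$.

Let $v_1,\dots,v_M$ be a uniformly random orthonormal system in $\mathbb R^n$, and let $v_{M+1}=0$. For $z\in\mathbb R^n$ write $t_j=v_j^Tz$. *Link $j$* is the constraint $t_j-t_{j+1}\le\delta$. The *free* problem has links $1,\dots,M-1$. The *pinned* problem also has link $M$.

Let $C_1$ and $C_2$ be the sets of points in the ball $\|z\|\le\alpha\sqrt M$ that satisfy the even links and the odd links, respectively. Define
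$$f_1(z)=\iota_{C_1}(z)+\gamma[\alpha-t_1]_+,\qquad f_2(z)=\frac\sigma2\|z\|^2+\frac{L-\sigma}2\operatorname{dist}^2(z,C_2).$$
For $L=\infty$ the last term means $\iota_{C_2}(z)$. Take $A_1=-A_2=I$, $b=0$ and $w=0$. For $i>2$ take $f_i=\iota_{\{0\}}$ and $A_i=I$.

*Step 2: their saddle points.* First omit the ball. It suffices to consider $x_1=x_2=z=\sum_jt_jv_j$, and the problem is to minimize
$$\gamma[\alpha-t_1]_++\frac\sigma2\sum_jt_j^2+\frac{L-\sigma}4\sum_{j\text{ odd}}[t_j-t_{j+1}-\delta]_+^2$$
subject to the even links. For $L=\infty$ the odd links are constraints too. Clipping all coordinates to $[0,\alpha]$ preserves feasibility and does not increase the objective. So there is a solution $z^*$ with $0\le t_j\le\alpha$.

The constraints are polyhedral, so the optimality conditions hold with a force $\pi_0\in[0,\gamma]$ from the first term and link forces $\pi_j\ge0$:
$$\pi_j=\pi_{j-1}-\sigma t_j,\qquad j=1,\dots,M.$$
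Here $\pi_M=0$ in the free problem. For finite $L$ and odd $j$, we have $\pi_j=\frac{L-\sigma}2[t_j-t_{j+1}-\delta]_+$. The recursion gives $0\le\pi_j\le\pi_0$. A multiplier is
$$\lambda^*=-\pi_0v_1+\sum_{j\text{ even}}\pi_j(v_j-v_{j+1}),\qquad\|\lambda^*\|\le\sqrt M\,\pi_0.$$

The polyhedron of the odd links contains $0$, so $z^*$ and its projection onto this polyhedron both lie in the ball. Restoring the ball can only increase $f_1$ and $f_2$, and it leaves their values at $z^*$ unchanged. The saddle point is therefore preserved. Note that $\|y(x^*)\|=\vartheta\|z^*\|$.

In the free problem, $\pi_0=\sigma\sum_jt_j\le\sigma M\alpha$, and the point with all $t_j=\alpha$ satisfies every link. Thus
$$\|y(x^*)\|\le X,\qquad\|\lambda^*\|\le\frac{4\sigma kX}\vartheta,\qquad f^*_{\rm free}\le\frac{\sigma M\alpha^2}2\le\frac{\gamma\alpha}4.\tag{4.3}$$
In the pinned problem, $t_j-t_{j+1}$ is at most $\delta$ for even $j$ and at most $\delta+4\gamma/L$ for odd $j$. Summing gives $t_j\le M\delta+2M\gamma/L\le\alpha/4$. Thus
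$$\|y(x^*)\|\le\epsilon+\frac{8\vartheta kU}L,\qquad\|\lambda^*\|\le U,\qquad f^*_{\rm pin}\ge\frac{3\gamma\alpha}4.\tag{4.4}$$

*Step 3: the method cannot distinguish them.* Let every call return the minimizer of least norm. It exists because each $f_i$ has compact domain or grows quadratically. Calls to blocks $i>2$ reveal nothing, and we ignore them.

Consider an auxiliary run in which call $s$ is answered with all links $j>2s$ deleted. Let $p_s$ be the projection of the returned point, or of the query point in a gradient call, onto the correspondingly enlarged set $C_i$.

Fix the method's random choices. By induction, query $s$ depends only on $v_1,\dots,v_{2s-1}$. The point $p_s$ depends only on $v_1,\dots,v_q$, where $q=2s+1$ for block 1 and $q=2s$ for block 2. In either case, the deleted links of that block involve only vectors $v_j$ with $j>q$.

Also let $p_{k+1}$ be the output $x_1$ if it lies in the ball, and $0$ otherwise. It depends only on $v_1,\dots,v_q$ with $q=2k+1<M$.

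Given $v_1,\dots,v_q$, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. Hence
$$\mathbb E\,(v_j^Tp_s)^2\le\frac{\alpha^2M}{n-M}.$$
For large $n$, Chebyshev's inequality and a union bound show that the following event $\mathcal G$ has probability at least $\frac12$: $|v_j^Tp_s|\le\delta/2$ for every $s\le k+1$ and every $j$ above the corresponding $q$.

On $\mathcal G$, each $p_s$ with $s\le k$ satisfies the deleted links of its block. The truncated $f_i$ is a minorant of the true $f_i$ and agrees with it at the returned point. That point is therefore the least-norm minimizer for both true problems. In a gradient call, $p_s$ is the projection onto the true $C_2$, so that answer is also correct.

Consequently, on $\mathcal G$ the runs on the two problems both coincide with the auxiliary run and have the same output $x$. The point $x_1$ either lies outside the ball or satisfies link $M$. So $f(x)$ is also the same in both problems.

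*Step 4: conclusion.* On $\mathcal G$, (4.3) and (4.4) give
$$[f(x)-f^*_{\rm free}]_++[f^*_{\rm pin}-f(x)]_+\ge\gamma\alpha/2.$$
Taking expectations proves (4.1), since $\gamma\alpha/4=2c_mXU/k$.

For (ii), let $\sigma=0$ and $L=\infty$, so that $f^*_{\rm free}=0$. By Markov's inequality, $\mathcal G$ and $f(x)\le\gamma\alpha/2$ hold together with probability at least
$$\frac12-\frac{2\mathcal E^+(X,0)}{\gamma\alpha}.$$
On this event, the multiplier of the pinned problem gives $\|Ax-b\|\ge\gamma\alpha/(4U)=2c_mX/k$. The same $x$ is the output on the free problem, which belongs to $\mathcal P(X,0)$. Letting $U\to\infty$ proves (ii). ∎

We can now prove the converse of Theorem 3.3.

**Theorem 4.2.** *There is a constant $C$, depending only on $m$, with the following property. Let $\mathcal S=[D_-,D_+]\times[\rho_-,\rho_+]$ with $D_-,\rho_->0$, and let*
$$\Lambda=\frac{D_+\rho_+}{D_-\rho_-},\qquad k\ge C\big(\ln\ln(16\Lambda)\big)^2.$$
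*Take any block method with $k$ calls whose error $\mathcal E$ is finite on $\mathcal S$. Then there are a staircase and an integer $K$ such that Algorithm 2 makes at most $k$ calls and satisfies*
$$|f(x)-f^*|\le C\,\mathcal E(16D,16\rho),\qquad\|Ax-b\|\le C\,\mathcal R(16D,16\rho)$$
*simultaneously for all $(D,\rho)\in\mathcal S$ and all problems in $\mathcal P(D,\rho)$.*

*Proof.* We build the staircase from the top. Start at $(X,U)=(2^pD_-,2^q\rho_-)$, where $p,q$ are the least integers with $X>8D_+$ and $U>8\rho_+$. While $X>D_-$ and $U>\rho_-$, proceed as follows:

- If $\mathcal E^+(X,0)\ge c_mXU/k$, halve $X$.
- Otherwise (4.2) gives $\mathcal E^-(D_-,U)\ge c_mXU/k$. Halve $U$.

When one coordinate reaches its lower limit, halve the other until $(D_-,\rho_-)$ is reached. Read backwards, this walk is a staircase with $J\le\log_2(256\Lambda)$.

Put $K=\lfloor k/(400m)\rfloor$. If $C$ is large enough, then $K\ge\max\{1,\ln^2(J+2)\}$. Algorithm 2 then uses at most $389K$ sweeps, hence at most $k$ calls.

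Fix $(D,\rho)\in\mathcal S$. Lemma 4.1 gives
$$\frac{c_mD\rho}k\le\mathcal E(D,\rho),\qquad \frac{c_mD}k\le\mathcal R(D,\rho).\tag{4.5}$$

The walk enters the region $\{X\le8D\}$ by halving some $X\in(8D,16D]$, and it does so at height $U=\varphi(8D)$. Either $U=\rho_-\le\rho$, or the first rule was applied. Therefore
$$\varphi(8D)\le\rho\qquad\text{or}\qquad\frac{8c_mD\varphi(8D)}k\le\mathcal E^+(16D,0).\tag{4.6}$$

Likewise, the walk enters $\{U\le8\rho\}$ by halving some $U\in(8\rho,16\rho]$ at $X=\chi(8\rho)$. Either $\chi(8\rho)=D_-\le D$, or the second rule was applied. In the latter case, using (2.2),
$$\frac{8c_m\rho\chi(8\rho)}k\le\mathcal E^-(D,16\rho),\qquad\frac{c_m\chi(8\rho)}k\le\mathcal R(D,16\rho).\tag{4.7}$$

Insert (4.5)–(4.7) into (3.6). The inequalities $f^*-f(x)\le\rho\|Ax-b\|$ and $k\le800mK$ complete the proof. ∎

## 5. Applications

This section applies the two theorems to the choice of the penalty. The proofs are in the Appendix.

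### 5.1. One unknown quantity

**Theorem 5.1.** *(i) Suppose that one of $D,\rho$ is known, and that the other is known only within a factor $\Lambda$. There is an absolute constant $C$ such that Algorithm 2 attains (1.2) with $k$ sweeps whenever $k\ge C(\ln\ln(16\Lambda))^2$. The constants in (1.2) are absolute.*

*(ii) Given $D,\rho,\varepsilon_f,\varepsilon_c>0$ and a problem in $\mathcal P(D,\rho)$, Algorithm 2 finds $x$ with $f(x)-f^*\le\varepsilon_f$ and $\|Ax-b\|\le\varepsilon_c$ in*
$$O\Big(\frac D{\varepsilon_c}+\Big(\ln\ln\Big(16+\frac{\rho\,\varepsilon_c}{\varepsilon_f}\Big)\Big)^2\Big)$$
*sweeps.*

For the task in (ii), the bounds (1.1) with the best $\beta$ give order $(D/\varepsilon_c)\big(1+\sqrt{\rho\varepsilon_c/\varepsilon_f}\big)$. Theorem 5.1 removes both the multiplier and the objective tolerance from the leading term. By Lemma 4.1(ii), the order $D/\varepsilon_c$ is necessary for fixed $m$.

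### 5.2. Two unknown quantities

**Theorem 5.2.** *(i) If a block method with $k$ calls satisfies $\mathcal E^+(D,0)\le\beta D^2/k$ for all $D>0$, then for all $D,\rho>0$,*
$$\mathcal E^-(D,\rho)\ge\frac{c_m^2\rho^2}{\beta k},\qquad\mathcal R(D,\rho)\ge\frac1k\max\Big\{c_mD,\ \frac{c_m^2\rho}\beta\Big\}.$$

*(ii) Let $0<\beta_-\le\beta_+$. Every block method with $k$ calls satisfies*
$$\sup_{\beta_-\le\rho/D\le\beta_+}\ \frac{\mathcal E(D,\rho)}{D\rho/k}\ \ge\ c_m\sqrt{\frac{\beta_+}{\beta_-}}.$$
*For $k\ge4m$, Algorithm 1 with $\beta=\sqrt{\beta_-\beta_+}$ attains this bound up to a factor depending only on $m$.*

By (i), the first bound in (1.1) forces the second, for every $\beta$. Part (ii) shows that trying a grid of penalties does not help. One of the runs satisfies (1.2), but no test within the budget can reliably identify it.

### 5.3. The $O(1/k^2)$ rates

Let $m=2$ and $A_1=-A_2=I$. If $f_2$ is $\sigma$-strongly convex, accelerated ADMM reaches objective error $O((\sigma D^2+\rho^2/\sigma)/k^2)$ [25]; see also [18, 27]. If $\nabla f_2$ is $L$-Lipschitz, FISTA reaches $O(LD^2/k^2)$ [5]. The frameworks in [27] treat the two cases with different penalty schedules. The next result shows that the two guarantees cannot be merged.

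**Theorem 5.3.** *Let $m=2$, $0<\sigma<L<\infty$ and $L/\sigma\ge512k^2$. For every block method with $k$ calls, even one that knows $\sigma$ and $L$, there are $D,\rho>0$ such that*
$$\mathcal E_{\sigma,L}(D,\rho)\ \ge\ \frac{\sqrt{L/\sigma}}{4000\,k}\ \min\Big\{\frac{\sigma D^2+\rho^2/\sigma}{k^2},\ \frac{LD^2+\rho^2/L}{k^2}\Big\}.$$

*Remark 3.* These are worst-case statements about objective error and infeasibility at a given budget, and the hard problems have large dimension. They do not exclude gains from adaptive penalties on particular problems or in local convergence. We have not optimized the constants.

## Appendix A. Proofs in Section 5

*Proof of Theorem 5.1.* (i) Take $K=\lfloor k/400\rfloor$ and $J=\lceil\log_2\Lambda\rceil$. For large $C$, Algorithm 2 uses at most $k$ sweeps.

If $D$ is known and $\rho\in[\rho_-,\Lambda\rho_-]$, use $X_j=9D$ and $U_j=2^j\rho_-$. Then $\varphi(8D)=\rho_-$ and $\chi(8\rho)=9D$. By (3.6),
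$$f(x)-f^*\le8D\rho/K,\qquad\|Ax-b\|\le108D/K.$$

If $\rho$ is known and $D\in[D_-,\Lambda D_-]$, use $X_j=2^jD_-$ and $U_j=9\rho$. Then $\varphi(8D)=9\rho$ and $\chi(8\rho)=D_-$. By (3.6),
$$f(x)-f^*\le72D\rho/K,\qquad\|Ax-b\|\le12D/K.$$
In both cases, $f^*-f(x)\le\rho\|Ax-b\|$ gives the remaining bound.

(ii) Use $X_j=9D$ and $U_j=2^j\varepsilon_f/\varepsilon_c$, with the least $J\ge0$ such that $U_J\ge\rho$. Take $K=\lceil108D/\varepsilon_c\rceil$. By (3.6), both tolerances are met. The number of sweeps is at most $260K+128\ln^2(J+2)+1$. ∎

*Proof of Theorem 5.2.* (i) Apply (4.2) with $U=\rho$, $X=c_m\rho/\beta$ and $\epsilon=D$. The hypothesis gives $\mathcal E^+(X,0)\le c_mXU/k$, so $\mathcal E^-(D,\rho)\ge c_m^2\rho^2/(\beta k)$. The bound on $\mathcal R$ follows from (2.2) and Lemma 4.1(ii).

(ii) Let $\beta=\sqrt{\beta_-\beta_+}$. Inequality (4.2) with $X=1$, $U=\beta$ and $\epsilon=\beta/\beta_+$ gives
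$$\mathcal E(1,\beta_-)+\mathcal E(\beta/\beta_+,\beta)\ge2c_m\beta/k.$$
Both pairs $(D,\rho)$ lie in the stated range and have $D\rho=\beta_-$. This proves the lower bound.

For the upper bound take $K=\lfloor k/(4m)\rfloor$. By Lemma 2.1,
$$|f(x)-f^*|\le\frac1K\max\Big\{\frac{\beta D^2}2,\ \frac{3\rho}2\Big(D+\frac\rho\beta\Big)\Big\}\le\frac{3D\rho}K\sqrt{\frac{\beta_+}{\beta_-}}.\qquad∎$$

*Proof of Theorem 5.3.* Here $\vartheta=2$ and $c_m=1/64$. Take $X=1$, $U=\sqrt{\sigma L/32}$ and $\epsilon=kU/L$. The hypothesis of Lemma 4.1(i) is then equivalent to $L/\sigma\ge512k^2$.

By (4.1), one of the pairs $(D,\rho)=(1,2\sigma k)$ and $(D,\rho)=(17kU/L,U)$ satisfies
$$\mathcal E_{\sigma,L}(D,\rho)\ge\frac U{64k}\ge\frac{\sigma\sqrt{L/\sigma}}{363\,k}.$$
For the first pair, $(\sigma D^2+\rho^2/\sigma)/k^2\le5\sigma$. For the second, $(LD^2+\rho^2/L)/k^2\le290U^2/L\le10\sigma$. The claim follows in either case. ∎

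## References

1. D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, *Practical large-scale linear programming using primal-dual hybrid gradient*, NeurIPS, 2021.
2. A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander and S. Roy, *Level-set methods for convex optimization*, Math. Program., 174 (2019).
3. Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, NeurIPS, 2015.
4. A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.
5. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).
6. Y. Carmon and O. Hinder, *Making SGD parameter-free*, COLT, 2022.
7. Y. Carmon and O. Hinder, *The price of adaptivity in stochastic convex optimization*, COLT, 2024.
8. A. Cutkosky and K. Boahen, *Online learning without prior information*, COLT, 2017.
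9. J. Eckstein and B. F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program., 111 (2008).
10. D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976).
11. B. He, H. Yang and S. Wang, *Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities*, J. Optim. Theory Appl., 106 (2000).
12. B. He and X. Yuan, *On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012).
13. H. Li and Z. Lin, *Accelerated alternating direction method of multipliers: an optimal O(1/K) nonergodic analysis*, J. Sci. Comput., 79 (2019).
14. Z. Lin and Z. Zhang, *Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization*, arXiv:2609.03251.
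15. D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Math. Program., 179 (2020).
16. *Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads*, arXiv:2612.08436.
17. Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).
18. A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., 159 (2016).
19. R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer, *Coping with errors in binary search procedures*, J. Comput. System Sci., 20 (1980).
20. S. Sabach and M. Teboulle, *Faster Lagrangian-based methods in convex optimization*, SIAM J. Optim., 32 (2022).
21. A. Sujanani, S. Ghadimi and H. Wolkowicz, *Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods*, arXiv:2608.03170.
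22. Q. Tran-Dinh, *Proximal alternating penalty algorithms for constrained convex optimization*, arXiv:1711.01367.
23. T. van Erven and W. M. Koolen, *MetaGrad: multiple learning rates in online learning*, NeurIPS, 2016.
24. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
25. Y. Xu, *Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming*, SIAM J. Optim., 27 (2017).
26. Z. Xu, M. A. T. Figueiredo and T. Goldstein, *Adaptive ADMM with spectral penalty parameter selection*, AISTATS, 2017.
27. T. Zhang, Y. Xia and S. Li, *Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates*, arXiv preprint, April 2023.
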